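\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[intlimits]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\theoremstyle{plain}\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}\newtheorem{thm}[defi]{Theorem}
\theoremstyle{plain}\newtheorem{lem}[defi]{Lemma}
\theoremstyle{definition}\newtheorem{exa}[defi]{Example}
\theoremstyle{definition}\newtheorem{rem}[defi]{Remark}

\DeclareMathOperator{\cov}{Cov}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Central Limit Theorem and the Bootstrap for Regularized U-Statistics: Strong Mixing without Continuity of the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Central limit theorems for U-statistics of strongly mixing data, such as the one of Dehling and Wendler \cite{dewe}, require some regularity of the kernel. Without it, the U-statistic can converge to a wrong limit. We show that its parameter can nevertheless be estimated. For a merely measurable kernel of any order, we construct a regularized U-statistic which is asymptotically equal to the linear part of the Hoeffding decomposition. It is asymptotically normal, and the circular block bootstrap is consistent for it, under the mixing condition that is optimal for the sample mean.

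In place of continuity we need a marginal density $f$. For bounded kernels it suffices that $f\exp(2\sqrt{\log(1+f)})$ is integrable. This is sharp up to the constant $2$: at every polynomial mixing rate, no estimator at all is $\sqrt n$-consistent if $2$ is replaced by a small constant, and no estimator is consistent if the density assumption is dropped.
\end{abstract}

\section{Regularized U-Statistic CLT}

Many parameters of a distribution are multiple integrals. Gini's mean difference, Kendall's $\tau$ and the correlation integral are of this kind. Throughout, $(X_n)_{n\in\mathbb Z}$ is a stationary sequence with values in a standard Borel space $\X$ and with marginal distribution $F$, and $F_n$ is the empirical measure of $X_1,\dots,X_n$.

\begin{defi}
A kernel of order $m\ge2$ is a symmetric measurable function $h:\X^m\to\mathbb R$. A measurable function $H:\X\to[1,\infty)$ is an envelope of $h$ if $|h(x_1,\dots,x_m)|\le H(x_1)\cdots H(x_m)$. The parameter and the U-statistic of $h$ are
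\[
\theta=\int h\,dF^m,\qquad U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}).
\]
\end{defi}

For iid data and square integrable kernels, Hoeffding \cite{hoef} proved that
\begin{equation}\label{eq:hoef}
\sqrt n\left(U_n(h)-\theta\right)=\frac m{\sqrt n}\sum_{i=1}^nh_1(X_i)+o_P(1),\qquad h_1(x):=\int h(x,\cdot)\,dF^{m-1}-\theta.
\end{equation}
Under absolute regularity, moment conditions and a mixing rate are enough for this expansion, see Yoshihara \cite{yosh}, Arcones \cite{arco} and Giraudo \cite{gira}. We are interested in a weaker form of dependence.

\begin{defi}
The sequence $(X_n)$ is strongly mixing if $\alpha(k)\to0$, where
\[
\alpha(k)=\sup\left\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\right\}.
\]
\end{defi}

Dehling and Wendler \cite{dewe} obtained \eqref{eq:hoef} and the validity of the block bootstrap for strongly mixing real data and $m=2$. They assume a $\mathcal P$-Lipschitz-continuous kernel with $2+\delta$ moments, $E|X_1|^\gamma<\infty$, and $\alpha(n)=O(n^{-\rho})$ with $\rho>\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}$. The other results under strong mixing that we know also restrict the structure of the kernel. Fischer, Fried and Wendler \cite{fisc} use a variation condition, Beutner and Z\"ahle \cite{beut} use bounded variation, and Denker and Gordin \cite{dego} use absolutely convergent expansions into products. Giraudo \cite{gira} asks for a strong mixing version of his CLT of order $m$, for which he expects to need a generalization of $\mathcal P$-continuity.

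For the U-statistic itself, some restriction is unavoidable. Counterexamples for ergodic sequences go back to Aaronson et al.\ \cite{aaro}, and fast strong mixing does not help.

\begin{exa}[An inconsistent U-statistic]\label{ex:fail}
For $j\ge1$ take $0<\epsilon_j\le2^{-j-1}$ and an integer $d_j\ge2^{j+3}\epsilon_j^{-2}$. Consider a centered stationary Gaussian sequence with variance $1$, covariance $\epsilon_j$ at the lags $2^{j-1}<|k|\le2^j$, and covariance $0$ at all other lags. Its covariance matrix is within $2^j\epsilon_j\le\frac12$ of the identity in operator norm. Let $(Y^{(j)}_n)_n$ consist of $d_j$ independent copies of it, independently for different $j$, and put $X_n=(Y_n^{(j)})_{j\ge1}$. For Gaussian families, $\alpha$ is at most the largest correlation of linear combinations, and $\alpha$ is subadditive over independent sequences (see Bradley \cite{bra1}). Hence
\[
\alpha(k)\le\sum_{j:\,2^j\ge k}2^{j+1}\epsilon_j,
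\]
which can be made smaller than any given positive sequence.

Let $h(x,y)=1$ if the scalar product of $x^{(j)}$ and $y^{(j)}$ exceeds $d_j\epsilon_j/2$ for some $j$, and $h(x,y)=0$ otherwise. Chebyshev's inequality gives $\theta\le\sum_j2^{-j-1}=\frac12$, and $Eh(X_0,X_k)\ge1-2^{-j}$ for $2^{j-1}<k\le 2^j$. So $U_n(h)\to1\ne\theta$ in probability. The law of $(X_1,\dots,X_n)$ has a density with respect to $F^n$, so changing $h$ on a null set has no effect. After a Borel isomorphism, $F$ is the uniform distribution on $[0,1]$.
\end{exa}

The example leaves open whether $\theta$ is out of reach or whether $U_n(h)$ is just the wrong estimator. This is the question we answer. Our estimator replaces $F_n$ by a function that is spread out, but that the kernel can hardly tell from $F_n$.

Fix a known probability measure $\mu$ on $\X$ and identify a function $g$ with the signed measure $g\,d\mu$. For signed measures that integrate $H$, write $h[\nu_1,\dots,\nu_m]=\int h\,d\nu_1\cdots d\nu_m$. Put
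\begin{gather*}
\psi(x)=\int_0^x\exp\left(2\sqrt{\log(1+t)}\right)dt,\qquad \Psi(g)=\int\psi(H|g|)\,d\mu,\\
\|\nu\|_h=\sup\left\{\left|h[\nu,g_2,\dots,g_m]\right|:\ \Psi(g_2),\dots,\Psi(g_m)\le1\right\}.
\end{gather*}
The function $\psi$ is convex, $\psi(x)\ge x$, and
\begin{equation}\label{eq:psi}
\tfrac12e^{-2}\,x\exp\left(2\sqrt{\log(1+x)}\right)\le\psi(x)\le x\exp\left(2\sqrt{\log(1+x)}\right).
\end{equation}
In particular $\psi(2x)/\psi(x)$ is bounded, and $\|\cdot\|_h$ is a seminorm with $\|\nu\|_h\le\int H\,d|\nu|$.

\begin{defi}\label{def:R}
Let $\hat g_n$ minimize the convex functional
\[
g\mapsto\Psi(g)+\sqrt n\,\|g-F_n\|_h
\]
over all real functions $g$ with $\Psi(g)<\infty$, up to an error of at most $1/n$. The regularized U-statistic is $R_n(h)=h[\hat g_n,\dots,\hat g_n]$.
\end{defi}

The Orlicz space $\{\Psi<\infty\}$ is separable and the functional is continuous on it. A measurable choice of $\hat g_n$ is therefore the first suitable element of a fixed dense sequence. The definition contains no bandwidth and does not use the mixing rate.

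It combines several known ideas. It is a penalized minimum distance estimator in the spirit of Yatracos \cite{yatr}, with an unsquared residual as in the square-root lasso \cite{bell}. The seminorm is a relative of the cut norm of Frieze and Kannan \cite{frka}. Replacing a sparse measure by an indistinguishable dense one is the idea of the dense model theorems, see Reingold et al.\ \cite{rein}.

Let $Q(u)=\inf\{t:P(H(X_1)>t)\le u\}$ and $\alpha^{-1}(u)=\min\{k\ge1:\alpha(k)\le u\}$.

\begin{thm}\label{thm:clt}
Let $h$ be any kernel with envelope $H$. Assume that
\begin{itemize}
\item[(M)] $I:=\int_0^1\alpha^{-1}(u)Q^2(u)\,du<\infty$,
\item[(D)] $F$ has a density $f$ with respect to $\mu$, and $\Psi(f)<\infty$.
\end{itemize}
Then, with $\sigma_\infty^2=\sum_{k\in\mathbb Z}\cov[h_1(X_0),h_1(X_k)]$,
\begin{equation}\label{eq:clt}
\sqrt n\left(R_n(h)-\theta\right)=\frac m{\sqrt n}\sum_{i=1}^nh_1(X_i)+o_P(1)\xrightarrow{\mathcal D}N\left(0,m^2\sigma_\infty^2\right).
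\end{equation}
\end{thm}

So $R_n(h)$ is asymptotically equivalent to $U_n(h)$ whenever \eqref{eq:hoef} is true, and it also works in Example \ref{ex:fail}. Apart from mixing, nothing is assumed about the joint distributions of the data.

Condition (M) is the one under which Doukhan, Massart and Rio \cite{dmr} proved the CLT for the sample mean. It is essentially optimal there, see \cite{dmr} and Bradley \cite{bra2}. For bounded kernels it means $\sum\alpha(k)<\infty$. If $EH^{2+\delta}(X_1)<\infty$, it follows from $\sum k^{2/\delta}\alpha(k)<\infty$. Thus every exponent $\rho>1+\frac2\delta$ is allowed, whereas the exponent in \cite{dewe} always exceeds $\frac32+\frac5{2\delta}$.

\begin{exa}[Data with a Lebesgue density]
Let $\X=\mathbb R^d$ and let $\mu$ have a Lebesgue density proportional to $(1+|x|)^{-d-1}$. Suppose that $X_1$ has a Lebesgue density in $L^p$ for some $p>1$, and that $E|X_1|^\gamma<\infty$ for some $\gamma>0$. Then $Ef(X_1)^\epsilon<\infty$ for small $\epsilon>0$. As (M) implies $EH^2(X_1)<\infty$, condition (D) follows from \eqref{eq:psi} and H\"older's inequality. Neither $p$ nor $\gamma$ has to be known. For instance, the theorem covers the indicator of every symmetric Borel set as soon as $\sum\alpha(k)<\infty$.
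\end{exa}

For $H=1$, condition (D) says that $E\exp(2\sqrt{\log(1+f(X_1))})<\infty$. No such condition is needed for independent or absolutely regular data. Under strong mixing, every method needs one.

\begin{thm}\label{thm:lower}
Let $a\in\mathbb N$ and $0<\gamma\le\frac12$. Call a stationary sequence with values in $[0,1]$ admissible if $\alpha(n)=O(n^{-a})$. Let $T_n=T_n(X_1,\dots,X_n)$ denote an arbitrary sequence of estimators, which may depend on the kernel.
\begin{itemize}
\item[(i)] There is a kernel $h:[0,1]^2\to\{0,1\}$ such that no $T_n$ converges to $\theta$ in probability for all admissible sequences.
\item[(ii)] There is a kernel $h:[0,1]^2\to\{0,1\}$ with the following property. For every $T_n$ there is an admissible sequence whose marginal has a Lebesgue density $f$ with
\[
E\exp\left(\frac{\gamma}{300\sqrt a}\sqrt{\log(1+f(X_1))}\right)<\infty,
\]
and for which $n^\gamma(T_n-\theta)$ is not bounded in probability.
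\end{itemize}
\end{thm}

\begin{rem}
For bounded kernels and summable polynomial mixing rates, there are thus three regimes. Without a density, $\theta$ cannot be estimated in general. With an arbitrary $\mu$-density it can: along a generating sequence of partitions, a histogram with $o(\sqrt n)$ cells is $L^1$-consistent and can be plugged in. For the rate $\sqrt n$, the critical integrability is that of $f\exp(c\sqrt{\log(1+f)})$. We do not determine the critical value of $c$.
\end{rem}

\section{Bootstrap for Regularized U-Statistics}

The variance $\sigma_\infty^2$ involves the unknown function $h_1$ and all of its autocovariances. To obtain confidence intervals, we follow \cite{dewe} and use the circular block bootstrap of Politis and Romano \cite{poli}. Arrange $X_1,\dots,X_n$ on a circle, fix a block length $l=l_n\le n$, and draw $b=\lfloor n/l\rfloor$ arcs of $l$ consecutive observations with independent uniform starting points. Let $F_n^\star$ be the empirical measure of the $bl$ observations drawn. We write $P^\star$ and $E^\star$ for probability and expectation given the data.

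Define $R_n^\star(h)$ as in Definition \ref{def:R}, with $F_n^\star$ in place of $F_n$. For the sample mean, Radulovi\'c \cite{radu} showed that the block bootstrap needs no mixing rate beyond what gives the CLT. In our setting, too, no assumption has to be added.

\begin{thm}\label{thm:boot}
Under the assumptions of Theorem \ref{thm:clt}, let $\sigma_\infty^2>0$, $l\to\infty$ and $l/n\to0$. Then
\[
\sup_{x\in\mathbb R}\left|P^\star\left[\sqrt{bl}\left(R_n^\star(h)-R_n(h)\right)\le x\right]-P\left[\sqrt n\left(R_n(h)-\theta\right)\le x\right]\right|\xrightarrow{\mathcal P}0.
\]
\end{thm}

\section{Auxiliary Results}

From now on, $C$ denotes constants that depend at most on $m$.

\subsection{Maximal Inequalities}

Write $S_n(\varphi)=\sum_{i=1}^n(\varphi(X_i)-E\varphi(X_i))$. Define $Q_\varphi$ like $Q$, with $|\varphi|$ in place of $H$.

\begin{lem}[Rio {\cite[Theorem 3.1]{rio}}]\label{lem:rio}
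$E\max_{k\le n}S_k(\varphi)^2\le Cn\int_0^1\alpha^{-1}(u)Q_\varphi^2(u)\,du$.
\end{lem}

We need to control $N$ sums at once. Moment inequalities and a union bound, as used by Andrews and Pollard \cite{anpo}, lose a power of $N$ that depends on the mixing rate, and this is too much for (D). Instead we follow the random set of functions whose sums are large. The next lemma shows that two such sets, coming from distant parts of the sample, have a small overlap. Up to constants it is a case of the Hilbert space covariance inequality in Dehling and Philipp \cite{deph}. We give a short proof by Broder's min-wise hashing \cite{brod}.

\begin{lem}\label{lem:overlap}
Let $T,T'$ be random subsets of $\{1,\dots,N\}$ with at most $M$ elements each. If $T$ is determined by $(X_i)_{i\le t}$ and $T'$ by $(X_i)_{i\ge t+q}$, then
\[
E|T\cap T'|\le2\sum_{j=1}^NP(j\in T)P(j\in T')+8M\alpha(q).
\]
\end{lem}

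Together with a stopping argument in the manner of Hoffmann-J\o rgensen \cite{hoff} and the quantile truncation of \cite{rio}, this gives a loss smaller than every power of $N$.

\begin{lem}\label{lem:max}
If (M) holds and $|\varphi_1|,\dots,|\varphi_N|\le H$, then
\[
E\max_{j\le N}S_n(\varphi_j)^2\le C\exp\left(3\sqrt{\log N}\right)nI.
\]
\end{lem}

\subsection{Bounds for the Nonlinear Part}

Let $Z_1,Z_2,\dots$ be iid with law $\mu^{m-1}$, independent of everything else, and let $E_Z$ be the expectation over them. For $z=(z_2,\dots,z_m)$ put $h_z(x)=h(x,z)/(H(z_2)\cdots H(z_m))$, so that $|h_z|\le H$. The seminorm can be reduced to finite maxima.

\begin{lem}\label{lem:dual}
With $N_s=\lceil e^{s^2}\rceil$, every signed measure $\nu$ that integrates $H$ satisfies
\[
\|\nu\|_h\le C\sum_{s=1}^\infty s^me^{-2s}\,E_Z\max_{i\le N_s}\left|\int h_{Z_i}\,d\nu\right|.
\]
\end{lem}

As a consequence, the kernel sees $F_n$ and $F_n^\star$ as small bounded perturbations of $f$.

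\begin{lem}\label{lem:approx}
Assume (M) and (D). For every $\epsilon>0$ there is a $K$ such that for all $n$, with probability at least $1-\epsilon$, the measure $\nu=F_n$ has the following property: there is a measurable function $w$ with
\begin{equation}\label{eq:good}
\sup|w|\le\frac K{\sqrt n}\qquad\text{and}\qquad\|\nu-(1+w)f\|_h\le\frac\epsilon{\sqrt n}.
\end{equation}
The same holds for $\nu=F_n^\star$ and any block length, under the joint law of data and resampling.
\end{lem}

The rest of the argument for Theorem \ref{thm:clt} is deterministic.

\begin{lem}\label{lem:expand}
Assume (D), put $M=\Psi(f)+3$, and fix $K>0$ and $0<\epsilon\le1$. The following holds for all sufficiently large $n$. If $\nu$ is a probability measure that integrates $H$ and satisfies \eqref{eq:good}, and if $g$ minimizes $\Psi(g)+\sqrt n\|g-\nu\|_h$ up to $1/n$, then
\[
\sqrt n\left|h[g,\dots,g]-\theta-m\int h_1\,d\nu\right|\le5mM^{m-1}\epsilon.
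\]
\end{lem}

\subsection{Mixing Sequences that Stay in a Subspace}

For Theorem \ref{thm:lower} we need sequences with tiny mixing coefficients that imitate a wrong marginal distribution for a long time, on an alphabet that is not too large. Let $V=\mathbb F_2^{4d}$ carry a nondegenerate alternating bilinear form $\langle\cdot,\cdot\rangle$. A subspace is isotropic if the form vanishes on it. That inner products modulo $2$ are nearly invisible to product events is Lindsey's lemma, see Chor and Goldreich \cite{chor}. We combine this fact with a move-to-front rule.

\begin{lem}\label{lem:chain}
Let $d\ge L\ge500$ be integers and $\pi=(1-1/L)^{d-L+1}$. For $W=V$, and for every isotropic subspace $W$ of dimension $d$, there is a stationary sequence $(\xi_t)$ such that:
\begin{itemize}
\item[(a)] $\xi_t$ is uniform on $W\setminus\{0\}$.
\item[(b)] Its mixing coefficients satisfy $\alpha(k)\le\min\{2d\,2^{-L/80},(1-\pi)^k\}$ for all $k\ge1$.
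\item[(c)] The law of $(\xi_1,\dots,\xi_n)$, averaged over all isotropic $W$ of dimension $d$, is within total variation distance $n\pi$ of its law for $W=V$.
\end{itemize}
\end{lem}

\section{Proofs}

The lemmas are proved in the order in which they were stated. The three theorems follow after them.

\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{lem:overlap}:]
We may assume that $M$ is a positive integer. Fill $T$ and $T'$ up to size exactly $M$ with dummy elements from two disjoint pools. Independently of the data, order all elements uniformly at random and give them iid random signs. Let $\zeta$ and $\zeta'$ be the signs of the first elements of the two filled sets. Then
\[
E[\zeta\zeta'\mid T,T']=\frac{|T\cap T'|}{2M-|T\cap T'|}\in\left[\frac{|T\cap T'|}{2M},\frac{|T\cap T'|}{M}\right].
\]
For a fixed order and fixed signs, $|\cov[\zeta,\zeta']|\le4\alpha(q)$. So $E\zeta\zeta'$ changes by at most $4\alpha(q)$ when $T'$ is replaced by a copy $T''$ independent of $T$. Hence $E|T\cap T'|/(2M)\le E|T\cap T''|/M+4\alpha(q)$.
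\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}:]
\emph{Truncation.} Fix $\lambda>\sqrt{nI}$. The function $\alpha^{-1}Q$ is nonincreasing and right-continuous on $[0,1)$, and it is smaller than $\lambda$ near $1$. Let $v$ be the smallest point at which it is at most $\lambda$. Put
\[
B=Q(v),\qquad q=\lfloor\lambda/B\rfloor\ge\alpha^{-1}(v),\qquad t(\lambda)=\frac n\lambda\int_0^1Q\,\one_{\{\alpha^{-1}Q>\lambda\}}\,du=\frac n\lambda\int_0^vQ\,du.
\]
Then
\begin{equation}\label{eq:t}
\frac nq\,\alpha(q)\le\frac{2nBv}\lambda\le2t(\lambda),\qquad\int_{\sqrt{nI}}^\infty\lambda\,t(\lambda)\,d\lambda\le nI.
\end{equation}
Let $\varphi_j'$ be $\varphi_j$ clipped to $[-B,B]$. We have $|\varphi_j-\varphi_j'|\le(H-B)_+$ and $E(H(X_1)-B)_+\le\int_0^vQ$. By Markov's inequality,
\begin{equation}\label{eq:trunc}
P\left[\max_j|S_n(\varphi_j-\varphi_j')|>\lambda\right]\le2t(\lambda).
\end{equation}

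\emph{Large intervals.} Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last one possibly shorter. The centered sum of $\varphi_j'$ over one block is at most $2\lambda$ in absolute value. Call an interval of blocks large for $j$ if the centered sum of $\varphi_j'$ over it exceeds $\lambda$ in absolute value. Call intervals separated if at least one block lies between any two of them. Let $A_r$ be the set of all $j$ that have $r$ separated large intervals.

Starting from the left, add up blocks until the interval becomes large, skip one block, and start again. Each such round contributes at most $3\lambda+2\lambda$, and an unfinished round contributes at most $\lambda$. Therefore
\begin{equation}\label{eq:greedy}
|S_n(\varphi_j')|\le5r\lambda\qquad\text{for }j\notin A_r.
\end{equation}

\emph{Doubling.} Fix $r$. Let $T_s$ be the set of $j$ for which $s$ is the first index such that the blocks $1,\dots,s$ contain $r$ separated large intervals. Let $T_s'$ be the set of $j$ with $r$ separated large intervals among the blocks $s+2,s+3,\dots$. The $T_s$ are disjoint, all these sets lie in $A_r$, and
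\[
A_{2r}\subset\bigcup_s\,(T_s\cap T_s'),
\]
where at most $n/q$ values of $s$ contribute. For $r=1$, Lemma \ref{lem:rio} and \eqref{eq:t} give
\[
P(j\in A_2)\le P(j\in A_1)^2+2t(\lambda)\le C(nI/\lambda^2)^2+2t(\lambda)=:p.
\]
Now let $r\ge2$ and $M>0$. Replace $T_s$ by $\emptyset$ if $|T_1|+\dots+|T_s|>M$, and $T_s'$ by $\emptyset$ if $|T_s'|>M$. The new sets depend on the same blocks as the old ones, and they agree with the old ones if $|A_r|\le M$. They satisfy $\sum_s|T_s|\le M$ and $P(j\in T_s')\le p$. Summing Lemma \ref{lem:overlap} over $s$ yields
\begin{equation}\label{eq:double}
E\left[|A_{2r}|\,\one_{\{|A_r|\le M\}}\right]\le M\left(2p+16t(\lambda)\right).
\end{equation}

\emph{Iteration.} Let $D\ge1$ be an integer and $\kappa=(2N)^{-1/D}$. Start from $|A_2|\le N$. Apply \eqref{eq:double} and Markov's inequality with $r=2^{i+1}$ and $M=N\kappa^{i}$, for $i=0,\dots,D-1$. Outside an event of probability $D\kappa^{-1}(2p+16t(\lambda))$ we get $|A_{2^{D+1}}|\le N\kappa^D<1$, so this set is empty. With \eqref{eq:trunc} and \eqref{eq:greedy},
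\[
P\left[\max_j|S_n(\varphi_j)|>11\cdot2^D\lambda\right]\le CD(2N)^{1/D}\left((nI/\lambda^2)^2+t(\lambda)\right).
\]
Multiply by $\lambda$ and integrate, using the bound $1$ for $\lambda\le\sqrt{nI}$. This gives $E\max_jS_n(\varphi_j)^2\le C4^DD(2N)^{1/D}nI$. Take $D=\max\{1,\lceil\sqrt{\log N}\rceil\}$ and note that $1+\log4<3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}:]
Put $y(z)=|\int h_z\,d\nu|$. If $0\le G\le N$ and $\int G\,d\mu^{m-1}\le1$, then
\begin{equation}\label{eq:sample}
\int yG\,d\mu^{m-1}\le\int_0^\infty\min\left\{1,N\mu^{m-1}(y>t)\right\}dt\le2E_Z\max_{i\le N}y(Z_i),
\end{equation}
because $\min\{1,Np\}\le2(1-(1-p)^N)$.

Let $\Psi(g)\le1$. Split $H|g|$ according to the sets $\{k-1\le\sqrt{\log(1+H|g|)}<k\}$, $k\ge1$. The $k$th piece is at most $e^{k^2}$, and by \eqref{eq:psi} its integral is at most $2e^4e^{-2k}$. So
\[
H|g|=2e^6\sum_{k\ge1}e^{-2(k+1)}G_k\qquad\text{with }0\le G_k\le e^{(k+1)^2},\quad\int G_k\,d\mu\le1.
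\]
Insert this for $g_2,\dots,g_m$ into $|h[\nu,g_2,\dots,g_m]|\le\int y(z)\prod_i(H|g_i|)(z_i)\,d\mu^{m-1}$. A product of pieces with $\sum_i(k_i+1)=s$ carries the weight $Ce^{-2s}$, is bounded by $e^{s^2}$ and has integral at most $1$. There are at most $s^m$ such products, and \eqref{eq:sample} applies to each with $N=N_s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}:]
Take increasing finite partitions $\mathcal P_j$ that generate the $\sigma$-field of $\X$. We ignore cells of $F$-measure zero, which almost surely contain no observation. For $x$ in the cell $A\in\mathcal P_j$, put
\[
\varphi_{j,z}(x)=h_z(x)-H(x)\frac{\int_Ah_z\,dF}{\int_AH\,dF},\qquad w(x)=\frac{\int_AH\,d\nu}{\int_AH\,dF}-1.
\]
Then $|\varphi_{j,z}|\le2H$, $\int\varphi_{j,z}\,dF=0$, and
\begin{equation}\label{eq:proj}
\int h_z\,d\nu-\int h_z(1+w)\,dF=\int\varphi_{j,z}\,d\nu.
\end{equation}
By martingale convergence for $h_z/H$ under the finite measure $H\,dF$, we have $\varphi_{j,z}\to0$ $F$-almost everywhere, for every $z$. Define
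\[
a_j(N)^2=\sup_n\frac1nE\max_{i\le N}S_n(\varphi_{j,Z_i})^2.
\]
Lemma \ref{lem:max} gives $a_j(N_s)\le C\sqrt I\,e^{3s/2}$. For fixed $N$, bound the maximum by the sum. Then Lemma \ref{lem:rio} and dominated convergence show that $a_j(N)\to0$ as $j\to\infty$.

We claim that for both $\nu=F_n$ and $\nu=F_n^\star$,
\begin{equation}\label{eq:both}
nE\max_{i\le N}\left(\int\varphi_{j,Z_i}\,d\nu\right)^2\le C\log(2N)\,a_j(N)^2.
\end{equation}
For $F_n$ this is clear. For $F_n^\star$ we use Nemirovski's inequality (see \cite{dumb}): independent centered random vectors in $\mathbb R^N$ satisfy $E\|\sum Y_k\|_\infty^2\le C\log(2N)\sum E\|Y_k\|_\infty^2$. Given the data and the $Z_i$, the vector $(bl\int\varphi_{j,Z_i}\,d(F_n^\star-F_n))_{i\le N}$ is a sum of $b$ independent centered arc sums. An arc is a union of at most two time intervals, so the squared maximum norm of an arc sum has expectation at most $2l\,a_j(N)^2$. Since $bl\ge n/2$, \eqref{eq:both} follows.

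By Lemma \ref{lem:dual}, \eqref{eq:proj} and \eqref{eq:both},
\[
\sqrt n\,E\|\nu-(1+w)f\|_h\le C\sum_{s\ge1}s^{m+1}e^{-2s}a_j(N_s).
\]
The right side does not depend on $n$, and it tends to $0$ as $j\to\infty$ by dominated convergence. Fix $j$ such that it is at most $\epsilon^2/2$. The argument for \eqref{eq:both}, applied to each of the finitely many functions $H\one_A-\int_AH\,dF$, shows that $nE\sup w^2$ is bounded. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}:]
By convexity, $\Psi(g)\le M$ implies $\Psi(g/M)\le1$. So for functions with $\Psi\le M$, by telescoping and the symmetry of $h$,
\begin{equation}\label{eq:lip}
\begin{gathered}
|h[\nu,g_2,\dots,g_m]|\le M^{m-1}\|\nu\|_h,\\
|h[g,\dots,g]-h[g',\dots,g']|\le mM^{m-1}\|g-g'\|_h.
\end{gathered}
\end{equation}

Let $\kappa=\inf\{\Psi(g):\|g-f\|_h=0\}\le\Psi(f)$. We first show that
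\begin{equation}\label{eq:lsc}
\|g_n-f\|_h\to0\quad\Longrightarrow\quad\liminf\Psi(g_n)\ge\kappa.
\end{equation}
We may assume that the lower limit is finite and is a limit. Since $\psi(x)/x\to\infty$, the functions $Hg_n$ are uniformly integrable. A subsequence converges weakly in $L^1(\mu)$ to some $Hg$. Convexity and Fatou's lemma give $\Psi(g)\le\lim\Psi(g_n)$. For fixed functions $u_2,\dots,u_m$ with $\Psi(u_i)\le1$, the function $x\mapsto h[\delta_x,u_2,\dots,u_m]/H(x)$ is bounded. Hence $h[g-f,u_2,\dots,u_m]=\lim h[g_n-f,u_2,\dots,u_m]=0$. So $\|g-f\|_h=0$ and $\Psi(g)\ge\kappa$, which proves \eqref{eq:lsc}.

Now let $\nu_n,w_n,g_n$ be any sequences as in the lemma. Choose $f_0$ with $\|f_0-f\|_h=0$ and $\Psi(f_0)\le\kappa+\epsilon$. By dominated convergence, $\Psi(f_0+w_nf)\to\Psi(f_0)$ and $\Psi((1+w_n)f)\to\Psi(f)$. Comparing $g_n$ with the competitor $f_0+w_nf$ gives
\begin{equation}\label{eq:compare}
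\Psi(g_n)+\sqrt n\,\|g_n-\nu_n\|_h\le\kappa+2\epsilon+o(1).
\end{equation}
By \eqref{eq:compare} and \eqref{eq:good}, $\|g_n-f\|_h\to0$. So \eqref{eq:lsc} applies, and \eqref{eq:compare} improves to $\sqrt n\|g_n-\nu_n\|_h\le2\epsilon+o(1)$. Consequently $\sqrt n\|g_n-(1+w_n)f\|_h\le3\epsilon+o(1)$. Both $g_n$ and $(1+w_n)f$ have $\Psi\le M$ for large $n$, and \eqref{eq:lip} yields
\[
\sqrt n\left|h[g_n,\dots,g_n]-h[(1+w_n)f,\dots,(1+w_n)f]\right|\le3mM^{m-1}\epsilon+o(1).
\]
By multilinearity, the second term inside the absolute value is $\theta+m\,h[w_nf,f,\dots,f]+O(1/n)$. Finally, $h[w_nf,f,\dots,f]$ differs from $h[\nu_n-f,f,\dots,f]=\int h_1\,d\nu_n$ by at most $M^{m-1}\epsilon/\sqrt n$. The quantity in the lemma is therefore at most $4mM^{m-1}\epsilon+o(1)$. As the sequences were arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}:]
\emph{Step 1: Construction.} A frame is a tuple $v=(v_1,\dots,v_d)$ of linearly independent, pairwise orthogonal vectors in $W$. We give the set of frames the uniform law, and $\|\cdot\|$ is the corresponding $L^2$-norm. Given $v_1,\dots,v_{k-1}$ with span $U$, the vector $v_k$ is uniform on $(W\cap U^\perp)\setminus U$, because the size of this set depends only on $k$. Invertible $d\times d$ matrices permute the frames. Hence:
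\begin{itemize}
\item[($\ast$)] Any $k$ fixed, linearly independent combinations of $v_1,\dots,v_d$ have the same joint law as $(v_1,\dots,v_k)$.
\end{itemize}

Define a Markov chain on frames as follows. At each time $t$, draw a depth $J=J_t\in\{L,\dots,d\}\cup\{\infty\}$ with $P(J=i\mid J\ge i)=1/L$ for $L\le i\le d$. Then $P(J=\infty)=\pi$. If $J=\infty$, reset the frame to a fresh uniform one. Otherwise draw independent fair bits $a_i,c_i$, put $x=v_J+\sum_{i<J}a_iv_i$, and move to
\[
(x,\ v_1+c_1x,\dots,v_{J-1}+c_{J-1}x,\ v_{J+1},\dots,v_d).
\]
By ($\ast$), the uniform law is stationary. Let $\xi_t$ be the first vector of the stationary chain at time $t$. Then (a) is clear.

A reset in one of $k$ consecutive steps makes the chain forget its past, so $\alpha(k)\le(1-\pi)^k$. A uniform basis of a uniform isotropic subspace of dimension $d$ is a uniform frame of $V$, and only the resets depend on $W$. This proves (c). It remains to show that $\alpha(1)\le2d\,2^{-L/80}$.

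\emph{Step 2: Two vectors of a frame are nearly uncorrelated.} For $r\le k\le d$, let $\G_{r,k}$ be the space of real functions of $(v_1,\dots,v_k)$ with conditional mean zero given $(v_1,\dots,v_r)$. For $\chi\in\G_{k-1,k}$ and $k<d$ we claim that
\begin{equation}\label{eq:pair}
E\left[\chi(v_1,\dots,v_{k-1},v_k)\,\chi(v_1,\dots,v_{k-1},v_{k+1})\right]\le2^{-d}\|\chi\|^2.
\end{equation}
Fix $v_1,\dots,v_{k-1}$ with span $U$, and let $S=(W\cap U^\perp)\setminus U$. The pair $(v_k,v_{k+1})$ is uniform on the subset of $S^2$ with indicator function
\[
\tfrac12+\tfrac12(-1)^{\langle y,y'\rangle}-\one_{\{y+y'\in U\}}.
\]
Sum this against $\chi(y)\chi(y')$. The constant contributes $0$. The last term contributes minus a sum of squares, one for each coset of $U$. If $W$ is isotropic, the middle term is constant too, and \eqref{eq:pair} follows. If $W=V$, the matrix $((-1)^{\langle y,y'\rangle})_{y,y'\in V}$ has orthogonal rows and so has norm $2^{2d}$. Each $y\in S$ has exactly $2^{4d-k}-2^k\ge2^{3d}$ partners $y'$, and \eqref{eq:pair} follows again.

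\emph{Step 3: Reduction to at most $d$ moves.} Put $t_0=0$. For $r=1,\dots,d$, let $t_r$ be the first time $t>t_{r-1}$ with $J_t\ge r$, and let $J^{(r)}=J_{t_r}$. These depths are independent and satisfy
\begin{equation}\label{eq:depth}
J^{(r)}\ge\max\{r,L\},\qquad P(J^{(r)}=i)\le1/L\quad\text{for finite }i.
\end{equation}
Let $R$ be the number of the times $t_1,\dots,t_d$ that come strictly before the first reset after time $0$. Put $x_r=\xi_{t_r}$ for $r\le R$. Call the bits $a_i,c_i$ with $i\ge r$ drawn at time $t_r$, $r\le R$, the free bits. Let $\omega$ denote all other randomness after time $0$, that is, the depths, the remaining bits and the fresh frames. Given $\omega$, the frame at time $0$ is uniform and the free bits are independent and fair.

A move strictly between $t_r$ and $t_{r+1}$ involves only the first $r$ vectors. By induction, from time $t_r$ until just before $t_{r+1}$ (or until the first reset if $r=d$), the first $r$ vectors of the frame are linear combinations of $x_1,\dots,x_r$ whose coefficients depend only on $\omega$. So, given $\omega$, the whole sequence $(\xi_t)_{t\ge1}$ is a function of $x_1,\dots,x_R$.

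In the frame at time $t_r$, replace the first $r$ vectors by $x_1,\dots,x_r$. Given $\omega$, these modified frames form a Markov chain in $r$ that starts at the frame of time $0$. With $J=J^{(r)}$, its $r$th transition takes $v$ to
\begin{gather*}
v'=(v_1,\dots,v_{r-1},\ x,\ v_r+c_rx,\dots,v_{J-1}+c_{J-1}x,\ v_{J+1},\dots,v_d),\\
x=u+v_J+\sum_{r\le i<J}a_iv_i.
\end{gather*}
Here the offset $u$ is a linear combination of $v_1,\dots,v_{r-1}$ fixed by $\omega$. Let $T_r\chi(v)$ be the average of $\chi(v')$ over the free bits, and put $T_r=0$ if $J^{(r)}=\infty$. For every value of the bits, $v'$ is uniform if $v$ is. Thus, for finite $J$, the operator $T_r$ is a contraction, it fixes functions of $v_1,\dots,v_{r-1}$, and it preserves conditional means given these vectors.

Let $B\in\sigma(\xi_t,t\ge1)$. Given $\omega$, decompose $\one_B-P(B\mid\omega)=\sum_{r\le R}\phi_r(x_1,\dots,x_r)$ with $\phi_r\in\G_{r-1,r}$ and $\|\phi_r\|\le1$. By the Markov property, every $A\in\sigma(\xi_t,t\le0)$ satisfies
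\begin{equation}\label{eq:reduce}
|P(A\cap B)-P(A)P(B)|\le E\sum_{r\le R}\|T_1\cdots T_r\phi_r\|.
\end{equation}

\emph{Step 4: One move.} Let $J=J^{(r)}$ be finite, $r\le s\le J$ and $\chi\in\G_{s-1,s}$. Put $\chi'=E[T_r\chi\mid v_1,\dots,v_{s-1}]$. We claim that
\begin{gather}
\|T_r\chi-\chi'\|^2\le2^{1-(J-s)}\|\chi\|^2,\label{eq:far}\\
\chi'=0\ \text{ if }s=r,\qquad\chi'\in\G_{s-2,s-1}\ \text{ and }\ \|\chi'\|\le\tfrac34\|\chi\|\ \text{ if }s>r.\label{eq:near}
\end{gather}
For \eqref{eq:far}, fix all bits except $a_s,\dots,a_{J-1}$. Then $\chi(v')$ is a fixed function of $v_1,\dots,v_{s-1}$ and $y=v_J+\sum_{s\le i<J}a_iv_i$, with norm $\|\chi\|$. Center it given $v_1,\dots,v_{s-1}$ and average over the $2^{J-s}$ choices of $y$. Two different choices are linearly independent combinations of $v_s,\dots,v_J$. By ($\ast$) and \eqref{eq:pair}, the average has squared norm at most $(2^{-(J-s)}+2^{-d})\|\chi\|^2$. Averaging over the other bits gives \eqref{eq:far}.

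In \eqref{eq:near}, the case $s=r$ holds because $T_r$ preserves conditional means given $v_1,\dots,v_{r-1}$. Let $s>r$. The frame $v'$ is uniform and independent of the bits. We have $v_i=v_i'$ for $i<r$ and $v_i=v_{i+1}'+c_iv_r'$ for $r\le i<s$. So $z=(v_1,\dots,v_{s-2})$ is determined by $v_1',\dots,v_{s-1}'$ and the bits other than $c_{s-1}$. Hence $\chi(v')$ is orthogonal to all functions of $z$, which means that $\chi'\in\G_{s-2,s-1}$. Averaging over $c_{s-1}$ first, we get
\[
\|\chi'\|^2=E\left[\chi(v')\,\chi'(z,v_{s-1})\right]=E\left[\chi(v')\,\frac{\chi'(z,v_s')+\chi'(z,v_s'+v_r')}2\right].
\]
The entries of $(z,v_s',v_s'+v_r')$ are linearly independent combinations of $v'_1,\dots,v'_s$. By ($\ast$) and \eqref{eq:pair}, the fraction has squared norm at most $\frac12(1+2^{-d})\|\chi'\|^2\le\frac9{16}\|\chi'\|^2$. The Cauchy--Schwarz inequality gives \eqref{eq:near}.

Now let $\chi\in\G_{r,k}$ with $\|\chi\|\le1$. If $J\le k$, then $T_r\chi\in\G_{r-1,k}$. If $J=k+i$ with $i\ge1$, split $\chi$ into its orthogonal components in $\G_{s-1,s}$, $r<s\le k$. The corresponding functions $\chi'$ are again orthogonal by \eqref{eq:near}, and the remainders are summed with \eqref{eq:far} and the Cauchy--Schwarz inequality. This shows that $T_r\chi$ is the sum of an element of $\G_{r-1,k-1}$ of norm at most $\frac34$ and an element of $\G_{r-1,k+i}$ of norm at most $2^{1-i/2}$.

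\emph{Step 5: Recursion.} For $r+j\le d$, take the norm of $T_1\cdots T_r$ on $\G_{r,r+j}$ and maximize it over all possible offsets. The result depends only on $J^{(1)},\dots,J^{(r)}$. Let $\beta(r,j)\le1$ be its expectation. By Step 4, \eqref{eq:depth} and the independence of the depths,
\[
\beta(r,j)\le\frac{j+1}L\,\beta(r-1,j+1)+\frac34\,\beta(r-1,j)+\frac1L\sum_{i=1}^{d-r-j}2^{1-i/2}\beta(r-1,j+i+1).
\]
Put $\tau=2^{1/4}$ and $j_0=\lfloor L/20\rfloor$. We show by induction on $r$ that
\begin{equation}\label{eq:beta}
\beta(r,j)\le\tau^{\,j-\min\{r,j_0\}}.
\end{equation}
This is trivial if $j\ge\min\{r,j_0\}$, and in particular for $r=0$. Otherwise $j+1\le L/20$, and the recursion bounds $\beta(r,j)$ by the right side of \eqref{eq:beta} times
\[
\tau\left(\frac\tau{20}+\frac34+\frac{2\tau}{L(\tau-1)}\right)\le1.19\,(0.06+0.75+0.026)<1.
\]

Finally, condition on $J^{(r)}=r+i$. By \eqref{eq:far} and \eqref{eq:near} with $s=r$, the function $T_r\phi_r$ lies in $\G_{r-1,r+i}$ and has norm at most $\tau^{2-2i}$. So the $r$th term of \eqref{eq:reduce} has conditional expectation at most
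\[
\tau^{2-2i}\beta(r-1,i+1)\le\tau^{3-i-\min\{r-1,j_0\}}\le\tau^{3-j_0}\le2\cdot2^{-L/80},
\]
where we used $i+r-1\ge L-1\ge j_0$. There are at most $d$ terms, and (b) follows.
\end{proof}

\subsection{Regularized U-Statistic CLT}

\begin{proof}[Proof of Theorem \ref{thm:clt}:]
Let $0<\epsilon\le1$. By Lemmas \ref{lem:approx} and \ref{lem:expand}, for large $n$,
\[
P\left[\sqrt n\left|R_n(h)-\theta-m\int h_1\,dF_n\right|>5mM^{m-1}\epsilon\right]\le\epsilon.
\]
As $M$ does not depend on $\epsilon$, this is the expansion in \eqref{eq:clt}. The function $|h_1|$ is bounded by a multiple of $H$, so $\int_0^1\alpha^{-1}Q_{h_1}^2\,du<\infty$. Under this condition, Doukhan, Massart and Rio \cite{dmr} proved that the series $\sigma_\infty^2$ converges absolutely and that $n^{-1/2}S_n(h_1)$ converges in distribution to $N(0,\sigma_\infty^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}:]
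For $j\ge1$, apply Lemma \ref{lem:chain} with $L_j=500aj$ and $d_j=(j+1)L_j-1\le1000aj^2$. Then $3^{-j}\le\pi_j\le e^{-j}$. Take independent sequences $(\xi_t^{(j)})_t$ in the spaces $V_j$, with any permitted subspaces $W_j$. Bound the minimum in (b) by the geometric mean. With constants $C_a,C_a'$ depending only on $a$, the mixing coefficients of the $j$th sequence are at most
\[
C_a8^{-aj}\exp\left(-\tfrac12k3^{-j}\right)\le C_a'(3/8)^{aj}k^{-a}.
\]
By subadditivity over independent sequences \cite[Theorem 5.1]{bra1}, the joint sequence has $\alpha(k)=O(k^{-a})$.

Given $s\in\{0,1\}^{\mathbb N}$, let $W_j=V_j$ if $s_j=0$. If $s_j=1$, choose $W_j$ uniformly among the isotropic subspaces of dimension $d_j$, independently for different $j$. Let $\theta_j$ be the probability that two independent uniform elements of $W_j\setminus\{0\}$ are orthogonal. Then $\theta_j=1$ if $s_j=1$, and $\theta_j\le\frac12$ if $s_j=0$.

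(i) Put $X_t=(\xi_t^{(j)})_{j\ge1}$. Let $h(x,y)=1$ if $\langle x_j,y_j\rangle=0$ for all but finitely many $j$, and $h(x,y)=0$ otherwise. Embed $\prod V_j$ into $[0,1]$ by a Borel injection and extend $h$ by zero. The parameter depends only on $s$. It is $\theta(s)=1$ if $s_j=1$ for all large $j$, and $\theta(s)=0$ otherwise. This function is nowhere continuous on $\{0,1\}^{\mathbb N}$.

We may assume that $0\le T_n\le1$. Let $e_n(s)$ be the expectation of $T_n$, averaged over the subspaces. If $s$ and $s'$ agree in the first $j$ places, Lemma \ref{lem:chain}(c) gives $|e_n(s)-e_n(s')|\le n\sum_{i>j}\pi_i$. So $e_n$ is continuous. If $T_n$ were consistent for all admissible sequences, then $e_n(s)\to\theta(s)$ for every $s$. This contradicts Baire's theorem that a pointwise limit of continuous functions on a compact metric space has a point of continuity.

(ii) Let $(p_j)_{j\ge1}$ be the probability vector proportional to $e^{-\gamma j/4}$. Split $[0,1)$ into intervals $I_j$ of length $p_j$. Split $I_j$ into equal cells, labelled by the elements of $V_j\setminus\{0\}$. At each time $t$, independently choose $j$ with probability $p_j$, and let $X_t$ be a uniform point of the cell of $I_j$ with label $\xi_t^{(j)}$. For fixed subspaces, this sequence is admissible. Its density has mass $p_j$ on $I_j$, and there $1+f\le2^{4d_j}$, so that $\sqrt{\log(1+f)}\le55\sqrt a\,j$. Since $55/300<1/4$, the moment condition in (ii) holds.

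Let $h(x,y)=1$ if $x$ and $y$ lie in the same $I_j$ and have orthogonal labels, and $h(x,y)=0$ otherwise. Then $\theta=\sum_jp_j^2\theta_j$. Take the $s_j$ independent and fair, and put $n_j=\lfloor e^j/2\rfloor$. Condition on $(s_i,W_i)_{i\ne j}$. The two values of $s_j$ give parameters that differ by at least $p_j^2/2$. By Lemma \ref{lem:chain}(c), they give laws of $(X_1,\dots,X_{n_j})$ within total variation distance $\frac12$. So, averaged over $s$ and the subspaces,
\[
P\left[|T_{n_j}-\theta|\ge p_j^2/4\right]\ge\tfrac14.
\]
By Fatou's lemma, there is one choice of $s$ and of the subspaces for which the upper limit of these probabilities is at least $\frac14$. Since $n_j^\gamma p_j^2\to\infty$, the claim follows.
\end{proof}

\subsection{Bootstrapping Regularized U-Statistics}

\begin{proof}[Proof of Theorem \ref{thm:boot}:]
Apply Lemmas \ref{lem:approx} and \ref{lem:expand} to $F_n^\star$ and to $F_n$, and subtract. Since $bl\le n$,
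\[
\sqrt{bl}\left(R_n^\star(h)-R_n(h)\right)=m\sqrt{bl}\int h_1\,d(F_n^\star-F_n)+\Delta_n,
\]
where $\Delta_n\to0$ in probability under the joint law. Hence $P^\star[|\Delta_n|>\epsilon]\to0$ in probability for every $\epsilon>0$.

The linear part is a bootstrapped sample mean, and we include the standard argument (compare \cite{bick,radu}). Let $Y_i$ be $l^{-1/2}$ times the sum of $h_1$ over the arc that starts at $i$. Let $\lambda_n$ be the empirical law of $Y_1,\dots,Y_n$. The fewer than $l$ arcs that wrap around have bounded $EY_i^2$ and can be neglected. We know that $Y_1$ converges in distribution to $N(0,\sigma_\infty^2)$ and that $EY_1^2\to\sigma_\infty^2$. So the variables $Y_1^2$ are uniformly integrable. For bounded continuous $\chi$, the variance of $\int\chi\,d\lambda_n$ is $O((l+\sum_k\alpha(k))/n)\to0$.

Together, these facts show that $\lambda_n\to N(0,\sigma_\infty^2)$ in the Mallows distance $d_2$, in probability. This distance does not increase under centering, or under passing to $b^{-1/2}$ times a sum of $b$ independent centered copies (Bickel and Freedman \cite[Section 8]{bick}). So the conditional law of the linear part tends to $N(0,m^2\sigma_\infty^2)$ in probability. This limit is continuous and equals the limit in Theorem \ref{thm:clt}, and P\'olya's theorem completes the proof.
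\end{proof}

\end{document}
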